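# Maximum Coverage with Sparse Packing Constraints: Tight Thresholds for Divisible Elements and Bipartite Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *maximum coverage with multiple packing constraints* (MCMP), one chooses $k$ sets and then packs elements of these sets into a $d$-dimensional bin, so as to maximize the packed weight. For constant $d$, Kulik, Shachnai and Tamir obtained the ratio $1-e^{-1}-\varepsilon$, and an approximation scheme when the sets are disjoint. We determine how far these guarantees extend when $d$ is part of the input and each element has nonzero size in at most a constant number $\Delta$ of dimensions.

For divisible elements, unless $NP=RP$, the best ratio attainable in randomized polynomial time is, up to an arbitrarily small constant,
$$\gamma_\Delta=E\Big[\frac{1}{1+\max\{P_1,\dots,P_\Delta\}}\Big],$$
where the $P_r$ are independent Poisson variables of mean $1$. The same holds for indivisible elements that are sufficiently small relative to the capacities, and for bipartite matching constraints. The hardness holds even for disjoint sets and unit weights. In particular, choosing $k$ colors in an edge-colored bipartite graph so as to maximize the largest matching in these colors has approximation threshold $\gamma_2\approx0.4762$. In the same settings we find the threshold for algorithms that may choose $tk$ sets, for every fixed rational $t\ge1$.

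## 1 Introduction

An instance of MCMP consists of subsets $S_1,\dots,S_m$ of a ground set $\{1,\dots,n\}$, an integer $k$, and positive capacities $B_1,\dots,B_d$. Element $j$ has a weight $w_j\ge0$ and a size $s_{j,r}\ge 0$ in each dimension $r$. A *packing* for a choice of sets $K\subseteq\{1,\dots,m\}$ is a vector $z\in[0,1]^n$, supported on $\bigcup_{i\in K}S_i$, such that
$$\sum_j s_{j,r}z_j\le B_r\qquad\text{for all } 1\le r\le d .$$
Let $g(K)$ be the maximum weight $\sum_j w_jz_j$ of a packing for $K$, and let $\mathcal O=\max_{|K|\le k}g(K)$. If the elements are *divisible*, the goal is to attain $\mathcal O$. If they are *indivisible*, the packing must also be integral.

The problem was introduced by Kulik, Shachnai and Tamir [13]. They showed that $g$ is submodular for $d=1$, and pointed out that this fails for $d=2$. Nevertheless, for indivisible elements and any constant $d$, they obtained the ratio $(1-\varepsilon)(1-(1-1/f)^f)$, where $f$ bounds the number of sets containing an element. This almost matches Feige's bound of $1-e^{-1}$ for maximum coverage [9], and it is an approximation scheme for disjoint sets. Thus, for constant $d$, the failure of submodularity does not affect the threshold.

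We ask what happens when $d$ is unbounded but each element meets only a few constraints. Call an instance *$\Delta$-sparse* if every element has nonzero size in at most $\Delta$ dimensions. In general, sparse instances contain hard packing problems such as $\Delta$-dimensional matching, whose difficulty has nothing to do with choosing sets. We therefore consider three settings in which packing alone can be solved optimally or almost optimally:

- The elements are divisible.
- The elements are indivisible and *$\delta$-small*, that is, $s_{j,r}\le\delta B_r$ for all $j,r$.
- The instance is *bipartite*. The dimensions are the vertices of a bipartite multigraph, the capacities are integers, and the indivisible elements are the edges, each of size $1$ at its two endpoints.

With disjoint sets, unit weights and unit capacities, the last setting asks for $k$ colors in an edge-colored bipartite graph that support a largest possible matching. The related problem of finding a perfect matching with fewest colors was studied by Monnot [14].

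As far as we know, the strongest previous hardness bound in these settings is the bound $1-e^{-1}$ that follows from [9]. Tight thresholds expressed by Poisson variables are known for concave coverage objectives [4, 8]. Those objectives are submodular, so their thresholds are at least $1-e^{-1}$.

The closest earlier work is on contention resolution. Bruggmann and Zenklusen [5] proved that $\gamma_2\approx 0.4762$ is the best balance of a *monotone* contention resolution scheme for bipartite matchings. The constant appeared before in a bound of Guruganesh and Lee [11] on the unweighted correlation gap. These results concern independently sampled edges and make no claim of computational hardness. Indeed, for independent edges, non-monotone schemes attain $0.509$ [15]. We show that when edges come in groups, $\gamma_2$ limits every polynomial-time algorithm, unless $NP=RP$.

### 1.1 Our Results

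We allow an algorithm to choose $tk$ sets, for a fixed rational $t\ge1$, and compare it with the optimum for $k$ sets. Define
$$\gamma_\Delta(t)=E\Big[\frac{t}{1+\max\{P_1,\dots,P_\Delta\}}\Big],$$
where the $P_r$ are independent Poisson variables of mean $t$. Then $\gamma_\Delta(t)\le\gamma_1(t)=1-e^{-t}$. The original problem has $t=1$, and the values $\gamma_\Delta=\gamma_\Delta(1)$ for $\Delta=1,2,3$ are about $0.632$, $0.476$ and $0.403$.

In Section 2 we prove that, for fixed $\Delta$ and $\varepsilon>0$, the ratio $\gamma_\Delta(t)+\varepsilon$ is NP-hard to attain in each of the three settings (with $\Delta=2$ in the bipartite one). The hard instances have disjoint sets, the case in which [13] gives an approximation scheme for constant $d$.

In Section 3 we give a randomized polynomial-time algorithm with expected ratio $\gamma_\Delta(t)-\varepsilon$ in the same settings, where $\delta$ is a sufficiently small constant. The sets may overlap, and the weights and $d$ are arbitrary.

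In Section 4 we specialize to matchings. Suppose that $k$ colors support a perfect matching, and we want a matching of $1-\beta$ times that size. Unless $NP=RP$, the best bound on the number of colors that an efficient algorithm can guarantee is $(1+o(1))k/(\pi\beta^2)$, as the constant $\beta$ tends to $0$. In ordinary coverage, about $k\ln(1/\beta)$ sets suffice.

**Technical Contribution:** The lower bound rests on a colored hypergraph on a discrete torus. Consistent choices of colors give perfect matchings, while inconsistent choices have an explicit small vertex cover. The algorithm applies the big-set enumeration of [13] to each dimension separately, inside a linear program. Its analysis shows that a knapsack constraint can give each sampled element a share that is as good as $1/(1+P_1)$, as measured by any sum of concave utilities. This property allows us to combine the dimensions without multiplying their losses.

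Throughout, $\mathbb N=\{0,1,\dots\}$, $[c]=\{1,\dots,c\}$, $v^+=\max\{v,0\}$, and $\mathbf 1_a$ is the unit vector in coordinate $a$.

## 2 Hardness of Approximation

**Theorem 2.1.** *Fix integers $\Delta,b\ge1$, a rational $t\ge1$, and $\varepsilon>0$. Given a $\Delta$-sparse instance of MCMP and a number $W$, it is NP-hard to distinguish between the following cases.*

- *Some $k$ sets have an integral packing of weight $W$.*
- *Every $K$ with $|K|\le tk$ has $g(K)\le(\gamma_\Delta(t)+\varepsilon)W$.*

*This holds even if the sets are disjoint, all weights are $1$, all sizes are $0$ or $1$, all capacities are $b$, and no packing has weight above $W$. For $\Delta=2$ the instance is bipartite.*

Taking $b\ge1/\delta$ makes the elements $\delta$-small.

### 2.1 Preliminaries

An instance of *Label Cover* is a biregular bipartite graph with sides $U,V$, together with alphabets $\Gamma,\Sigma$ and a map $\pi_{uv}:\Gamma\to\Sigma$ for each edge $uv$. A labeling $\sigma$ gives labels in $\Gamma$ to $U$ and labels in $\Sigma$ to $V$. It satisfies $uv$ if $\pi_{uv}(\sigma(u))=\sigma(v)$. We use the following consequence of the PCP theorem and parallel repetition.

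**Theorem 2.2** ([1, 16]; see [9] for regularity). *For every $\eta>0$ there are alphabets of constant size for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most an $\eta$ fraction of the edges.*

Adding unused labels to $\Sigma$ preserves both cases.

**Overview.** As in [9, 8, 4], sets correspond to labels, and we place a gadget on each tuple of neighbors of a vertex in $V$. Our gadget replaces Feige's partition system. A solution may try to distribute its sets unevenly among the gadgets. Instead of relying on concavity of the gadget value, we prevent this in two ways. We hide each vertex of $U$ among random ones, an idea that goes back to Feige and Kilian [10]. We also use gadgets of many different sizes.

### 2.2 The Gadget

For $N\ge\Delta$, the hypergraph $H_N$ has vertices $(r,z)$, where $r\in[\Delta]$ and $z\in\mathbb Z_N^\Sigma$. The vertices with a given $r$ form a *part*. The *colors* are the pairs $(a,i)\in\Sigma\times\mathbb Z_N$. For each $z$ with $z_a=i$ there is an edge of color $(a,i)$, namely
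$$\{(r,\;z-r\mathbf 1_a):r\in[\Delta]\}.$$
A vertex $(r,z)$ lies on exactly one edge of color $(a,i)$ if $z_a+r=i$, and on none otherwise. Hence, for every $a$, the edges with colors in $\{a\}\times\mathbb Z_N$ form a perfect matching.

For a set $R$ of colors, let $\tau(R)$ be the minimum size of a vertex cover of the edges with colors in $R$, divided by $N^{|\Sigma|}$. The function $\tau$ is non-decreasing. It is at most $1$, since each part is a cover. Adding a color increases it by at most $1/N$, since a color has $N^{|\Sigma|-1}$ edges. We call $R$ *scattered* if it contains at most one color $(a,i)$ for each $a$.

**Lemma 2.1.** *Suppose that $tN$ is an integer and $|\Sigma|\ge tN+1$. Every scattered $R$ satisfies*
$$\tau(R)\le\gamma_\Delta(t)+\frac{t^2\Delta^2+1}{N}+\Big(\frac{|R|}{N}-t\Big)^+ .$$

*Proof.* It suffices to prove the bound without its last term when $|R|=tN+1$. A smaller scattered set can be extended to this size, and each further color costs at most $1/N$.

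The *profile* of $z$ is the vector in $\mathbb N^\Delta$ whose $r$-th entry is the number of colors $(a,i)\in R$ with $z_a+r=i$. Consider an edge of color $(a,i)\in R$. Its vertices agree outside coordinate $a$. Since $R$ is scattered, the other colors in $R$ contribute the same vector $p$ to the profiles of all these vertices. The vertex in part $r$ therefore has profile $p+\mathbf 1_r$.

Let $\ell(p)$ be the least index of a maximum entry of $p$. For every $p\in\mathbb N^\Delta$, take all vertices in part $\ell(p)$ with profile $p+\mathbf 1_{\ell(p)}$. By the preceding paragraph, these vertices form a cover.

Let $M_c$ be the vector of counts in $c$ independent trials, each having outcome $r$ with probability $1/N$ for every $r\in[\Delta]$, and no outcome otherwise. The profile of a uniform $z$ is distributed as $M_{tN+1}$. The multinomial formula gives
$$\Pr(M_{c+1}=p+\mathbf 1_r)=\frac{c+1}{N(p_r+1)}\Pr(M_c=p).$$
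Consequently,
$$\tau(R)\le\sum_p\Pr\big(M_{tN+1}=p+\mathbf 1_{\ell(p)}\big)=\Big(t+\frac1N\Big)E\Big[\frac1{1+\max_r (M_{tN})_r}\Big].$$

A Bernoulli variable and a Poisson variable of the same mean $\Delta/N$ have total variation distance at most $(\Delta/N)^2$. Replace the number of outcomes in each trial by such a Poisson variable. This shows that $M_{tN}$ is within distance $t\Delta^2/N$ of $(P_1,\dots,P_\Delta)$. The last expectation is thus at most $\gamma_\Delta(t)/t+t\Delta^2/N$. It is also at most $1$, and the bound follows. □

### 2.3 The Reduction

Let $q\ge\max\{2,\Delta\}$ be a large integer such that $tq$ is an integer. The *scales* are the $q$ numbers $N=q^2,q^4,\dots,q^{2q}$. Put $D=q^{2q}$ and $\eta=D^{-4}$. Take a Label Cover instance from Theorem 2.2 with $|\Sigma|\ge tD+1$.

A *port* of $v\in V$ is a pair $(\bar u,h)\in U^D\times[D]$ such that $u_h$ is adjacent to $v$. The port *projects* a label vector $\bar\sigma\in\Gamma^D$ to $\pi_{u_hv}(\sigma_h)$. By biregularity, all $v$ have the same number of ports, and the tuple $\bar u$ in a uniform port of a uniform $v$ is uniform in $U^D$.

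A *test* of scale $N$ is a vertex $v$ together with a sequence $(\bar u^i,h^i)_{i\in\mathbb Z_N}$ of its ports. In a uniform test, $v$ is uniform, and the ports are independent and uniform given $v$.

**Construction of the MCMP instance**

1. Create a set $S_{\bar u,\bar\sigma}$ for every $\bar u\in U^D$ and $\bar\sigma\in\Gamma^D$. Let $k=|U|^D$.
2. Give each test of scale $N$ its own copy of the vertices of $H_N$. Each vertex is a dimension of capacity $b$.
3. For each test, each $i\in\mathbb Z_N$ and each $\bar\sigma\in\Gamma^D$, let $a$ be the projection of $\bar\sigma$ by the $i$-th port. For every edge of color $(a,i)$, add $b$ new elements to $S_{\bar u^i,\bar\sigma}$. They have weight $1$, size $1$ at the vertices of that edge, and size $0$ elsewhere.
4. Let $W_N$ be $N^{|\Sigma|}$ times the number of tests of scale $N$. Take $\prod_{N'\ne N}W_{N'}$ copies of each test of scale $N$, each with its own dimensions and elements. Let $W=bq\prod_NW_N$.

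After Step 4, all scales contribute the same number of vertices. Since $q$ and the alphabets are constant, the construction takes polynomial time. Every element uses exactly one vertex of part $1$, and these vertices have total capacity $W$. Thus the instance has all the structural properties listed in Theorem 2.1.

**Lemma 2.2.** *If a labeling $\sigma$ satisfies all edges, then some $k$ sets have an integral packing of weight $W$.*

*Proof.* For each $\bar u$, choose the set with label vector $(\sigma(u_1),\dots,\sigma(u_D))$. In a test at $v$, these sets supply $b$ copies of every edge with color in $\{\sigma(v)\}\times\mathbb Z_N$. These edges form a perfect matching, so every dimension can be filled exactly. □

Assume from now on that no labeling satisfies more than an $\eta$ fraction of the edges. Fix a choice $K$ of at most $tk$ sets. Let $\Lambda(\bar u)$ be the collection of $\bar\sigma$ for which $S_{\bar u,\bar\sigma}$ is chosen. For uniform $\bar u$ we have $E|\Lambda(\bar u)|\le t$.

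At scale $N$, call $\bar u$ *light* if $|\Lambda(\bar u)|\le N/q$, *heavy* if $|\Lambda(\bar u)|>qN$, and *medium* otherwise. Two ports of $v$ *collide* if their tuples are light and the projections of their lists $\Lambda$ intersect.

**Lemma 2.3.** *In a uniform test of scale $N$, the probability that the ports in some two distinct positions collide is at most $1/q$.*

*Proof.* Let $\kappa$ be the probability that two independent uniform ports of a uniform $v$ collide. We define a random labeling, with independent choices at all vertices.

Each $u\in U$ picks a uniform $h\in[D]$, a uniform tuple $\bar u$ with $u_h=u$, and a uniform $\bar\sigma\in\Lambda(\bar u)$. It takes the label $\sigma_h$. Each $v\in V$ picks a uniform port and takes the projection of a uniform member of that port's list. A vertex that meets an empty list takes an arbitrary label.

For a uniform edge $uv$, conditioned on $v$, the pairs picked by $u$ and $v$ are independent uniform ports of $v$. If they collide, the edge is satisfied with probability at least $(q/N)^2$. Hence $\kappa\le\eta N^2/q^2$. A union bound over pairs of positions gives $\eta N^4/q^2\le1/q$. □

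Let $F(\bar u)=|\Lambda(\bar u)|$ if $\bar u$ is light, and $F(\bar u)=0$ otherwise.

**Lemma 2.4.** *For a uniform test of scale $N$, the average $A=\frac1N\sum_iF(\bar u^i)$ satisfies $E[(A-t)^+]\le\sqrt{2t/q}$.*

*Proof.* We have $E[A]=E[F]\le t$ and $E[F^2]\le tN/q$. The ports are independent given $v$, so
$$E[\mathrm{Var}(A\mid v)]\le E[F^2]/N\le t/q.$$

Define $F_h(u)=E[F(\bar u)\mid u_h=u]-E[F]$. The functions $\bar u\mapsto F_h(u_h)$ are the projections of $F$ onto $D$ mutually orthogonal subspaces. Therefore $\sum_hE[F_h^2]\le E[F^2]$.

Now $E[A\mid v]-E[F]$ is the average of $F_h(u)$ over all $h\in[D]$ and all neighbors $u$ of $v$. By Jensen's inequality and biregularity, its second moment is at most $E[F^2]/D\le t/q$. Thus $\mathrm{Var}(A)\le2t/q$, which implies the claim. □

*Proof of Theorem 2.1.* By Lemma 2.2, it remains to bound $g(K)$. For a test, let $R$ be the set of colors $(a,i)$ such that $a$ is the projection, by the $i$-th port, of a member of $\Lambda(\bar u^i)$. Every covered element of the test is a copy of an edge with color in $R$. Summing the capacity constraints over a vertex cover shows that the test contributes at most $bN^{|\Sigma|}\tau(R)$ to any packing for $K$. Hence
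$$g(K)\le W\cdot\frac1q\sum_NE_N[\tau(R)],$$
where $E_N$ is taken over a uniform test of scale $N$.

By Markov's inequality, a test contains a heavy tuple with probability at most $N\cdot t/(qN)=t/q$. For tests with a heavy tuple or a collision, we use $\tau(R)\le1$.

In any other test, the colors that come from light tuples form a scattered set of size at most $NA$. Each color that comes from a medium tuple adds at most $1/N$. Let $\mu_N$ be the expectation of $|\Lambda(\bar u)|$ times the indicator that $\bar u$ is medium at scale $N$. Lemmas 2.1, 2.3 and 2.4 give
$$E_N[\tau(R)]\le\gamma_\Delta(t)+\frac{t^2\Delta^2+1}{q^2}+\sqrt{\frac{2t}q}+\frac{t+1}q+\mu_N .$$

The intervals $(N/q,\,qN]$ of different scales are disjoint, so $\sum_N\mu_N\le t$. The average of $\mu_N$ over the scales is therefore at most $t/q$. For large enough $q$, we obtain $g(K)\le(\gamma_\Delta(t)+\varepsilon)W$. □

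A randomized algorithm with expected ratio $\gamma_\Delta(t)+2\varepsilon$ would exceed $(\gamma_\Delta(t)+\varepsilon)W$ with probability at least $\varepsilon$ in the first case of the theorem, and never in the second. If it ran in polynomial time, we would have $NP=RP$.

## 3 A Randomized Approximation Algorithm for Sparse MCMP

**Theorem 3.1.** *Fix $\Delta\ge1$, a rational $t\ge1$, and $\hat\varepsilon>0$. There is a randomized polynomial-time algorithm that, given a $\Delta$-sparse instance, returns at most $tk$ sets and a packing for them of expected weight at least $(\gamma_\Delta(t)-\hat\varepsilon)\mathcal O$. The packing can be made integral if the instance is bipartite, or if the elements are $\delta$-small for a suitable $\delta=\delta(\Delta,t,\hat\varepsilon)>0$.*

### 3.1 The Algorithm

Scale the sizes so that all capacities are $1$. If an element has zero size in every dimension, give it size $1$ in a new private dimension. This does not change $g$. Let $\varepsilon\le1/2$ be a small constant such that $1/\varepsilon$ is an integer.

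We use a variable $x_i$ for each set, and a variable $y_{ij}$ for each pair $(i,j)$ with $j\in S_i$. For a dimension $r$ and a collection $T\subseteq[m]$ of at most $\varepsilon^{-2}$ *big* sets, let $Q_{r,T}$ be the polytope defined by
$$0\le y_{ij}\le x_i\le1,\qquad\sum_iy_{ij}\le1\ \ \text{for all } j,\qquad\sum_{i,j}s_{j,r}y_{ij}\le1,$$
$$x_i=1\ \ \text{for } i\in T,\qquad\sum_js_{j,r}y_{ij}\le\varepsilon^2x_i\ \ \text{for } i\notin T.$$
(Empty sets are discarded beforehand.) The last two constraints follow [13], where the big sets are guessed in all dimensions together. For unbounded $d$ there are too many such guesses. We take a convex hull in each dimension instead:
$$\max\ \sum_{i,j}w_jy_{ij}\quad\text{subject to}\quad\sum_ix_i\le k,\qquad(x,y)\in\mathrm{conv}\bigcup_TQ_{r,T}\ \ \text{for all } r.\tag{3.1}$$

**Lemma 3.1.** *Program (3.1) can be solved in polynomial time, and its value is at least $\mathcal O$.*

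*Proof.* Each convex hull has an extended formulation with one scaled copy of the variables for each $T$ [2]. There are polynomially many choices of $T$.

Take an optimal $K$ and a packing $z$ for it. Let $x$ be the indicator vector of $K$. Assign each covered element $j$ to one chosen set $i$ containing it, and let $y_{ij}=z_j$. All other $y$-variables are $0$. In dimension $r$, let $T$ consist of the sets whose assigned load exceeds $\varepsilon^2$. Then $|T|\le\varepsilon^{-2}$ and $(x,y)\in Q_{r,T}$. □

**Approximation Algorithm for Sparse MCMP**

1. If $k\le\varepsilon^{-2}$, find an optimal $K$ by enumeration and go to Step 5.
2. Find an optimal solution $(x,y)$ of (3.1).
3. Put each $i$ in $K$ independently, with probability $\min\{1,tx_i\}$.
4. If $|K|>tk$, replace $K$ by a uniformly random subset of size $\lfloor tk\rfloor$.
5. Return $K$ and an optimal packing for $K$, found by linear programming.

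In the analysis, we discard sets with $x_i=0$ and pairs with $y_{ij}=0$, and we put $u_{ij}=y_{ij}/x_i\le1$. Let $X=(X_i)$ consist of independent Poisson variables with means $tx_i$. We think of $X_i$ as a number of copies of $S_i$, each offering $u_{ij}$ units of element $j$. Let $\xi=1/(1+P)$, where $P$ is Poisson with mean $t$. We will use the identity
$$E[X_i\,h(X)]=tx_i\,E[h(X+\mathbf 1_i)],\tag{3.2}$$
which holds for every bounded function $h$.

### 3.2 A Single Dimension

Fix a dimension $r$ and write $s_j=s_{j,r}$. In this subsection, sums range only over elements with $s_j>0$. For a vector $a=(a_{ij})$ with entries in $[0,1]$, and for $\nu\in\mathbb N^m$, define
$$\rho_a(\nu)=\min\Big\{1,\ \sum_js_j\min\Big\{1,\sum_i\nu_iu_{ij}a_{ij}\Big\}\Big\}.$$
This is the capacity that can be filled by $\nu_i$ copies of each $S_i$, when each offer is scaled by $a_{ij}$.

The next lemma is the main step. It compares the independent sampling of sets with a process in which whole points of the polytopes $Q_{r,T}$ arrive at once. The use of Poisson clocks for comparisons of this kind comes from Calinescu et al. [6].

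**Lemma 3.2.** *For every $a$,*
$$E[\rho_a(X)]\ge t\sum_{i,j}s_jy_{ij}\big(E[\min\{a_{ij},\xi\}]-\varepsilon a_{ij}\big).$$

*Proof.* Write $(x,y)=\sum_T\lambda_T(x^T,y^T)$, where $(x^T,y^T)\in Q_{r,T}$ and the $\lambda_T$ are positive and sum to $1$. Put $\mu=\sum_{i,j}s_jy_{ij}a_{ij}$.

Let $\psi(0)=0$, and let $\psi'$ equal $1$ on $[0,1-\varepsilon]$, decrease linearly to $0$ on $[1-\varepsilon,1]$, and vanish afterwards. Then $\psi$ is concave and non-decreasing, $\psi'$ is $(1/\varepsilon)$-Lipschitz, and
$$(1-\varepsilon/2)\min\{1,v\}\le\psi(v)\le\min\{1,v\}.$$

Let $Y_j^T$ be a random variable that selects each $i$ with probability $y^T_{ij}$ and then takes the value $a_{ij}$. With the remaining probability it is $0$. For $\nu\in\mathbb N^m$ and a vector $\kappa=(\kappa_T)$ of nonnegative integers, let $V_j$ be $\sum_i\nu_iu_{ij}a_{ij}$ plus, for each $T$, the sum of $\kappa_T$ independent copies of $Y_j^T$. Define the deterministic function
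$$H(\nu,\kappa)=\sum_js_jE[\min\{1,V_j\}].$$

For $0\le\theta\le t$, let $\Phi(\theta)=E[\psi(H(\nu,\kappa))]$, where the $\nu_i$ and $\kappa_T$ are now independent Poisson variables with means $\theta x_i$ and $(t-\theta)\lambda_T$. Then $\Phi(t)\le E[\rho_a(X)]$. We bound $\Phi(0)$ and $\Phi'$ from below.

*The value at $0$.* Here $\nu=0$. Let $J=\sum_T\kappa_T$, which is Poisson with mean $t$. For $J\ge1$ and nonnegative $v_1,\dots,v_J$, we have $\min\{1,\sum_lv_l\}\ge\sum_l\min\{v_l,1/J\}$. Hence
$$H(0,\kappa)\ge\sum_T\kappa_T\sum_{i,j}s_jy^T_{ij}\min\{a_{ij},1/J\}.$$
The right side is at most $\sum_T\kappa_T/J=1$, so $\psi(H(0,\kappa))$ is at least $1-\varepsilon/2$ times the right side. Moreover, $E[\kappa_T\mid J]=\lambda_TJ$, and $E[\min\{Ja_{ij},1\}]=tE[\min\{a_{ij},\xi\}]$ as in (3.2). Therefore
$$\Phi(0)\ge t\sum_{i,j}s_jy_{ij}E[\min\{a_{ij},\xi\}]-\frac{t\varepsilon\mu}2.\tag{3.3}$$

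*The derivative.* Differentiating the Poisson probabilities shows that $\Phi'(\theta)$ is the expectation of
$$\sum_ix_i\big[\psi(H(\nu+\mathbf 1_i,\kappa))-\psi(H)\big]-\sum_T\lambda_T\big[\psi(H(\nu,\kappa+\mathbf 1_T))-\psi(H)\big],\tag{3.4}$$
where $H=H(\nu,\kappa)$. We bound (3.4) for fixed $\nu$ and $\kappa$. Put
$$b_{ij}=s_jE\big[\min\{1,V_j+a_{ij}\}-\min\{1,V_j\}\big]\in[0,s_ja_{ij}],\qquad D_i^T=\sum_jy^T_{ij}b_{ij}.$$
By the definition of $Y_j^T$,
$$H(\nu,\kappa+\mathbf 1_T)=H+\sum_iD_i^T.$$
By the concavity of $\min\{1,\cdot\}$, and since $u_{ij}\le1$,
$$H(\nu+\mathbf 1_i,\kappa)\ge H+\sum_ju_{ij}b_{ij}=H+\frac1{x_i}\sum_T\lambda_TD_i^T.$$

Let $\chi(v)=\psi(H+v)-\psi(H)$ for $v\ge0$. This function is concave, non-decreasing and subadditive, and
$$\chi'(0)v-\frac{v^2}{2\varepsilon}\le\chi(v)\le\chi'(0)v.$$
Apply Jensen's inequality with weights $\lambda_Tx_i^T/x_i$. The $i$-th term of the first sum in (3.4) is then at least
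$$\sum_T\lambda_T\,x_i^T\chi(D_i^T/x_i^T).$$
If $x_i^T=0$, then $D_i^T=0$, and the corresponding term is read as $0$.

If $i\in T$, then $x_i^T=1$, so $x_i^T\chi(D_i^T/x_i^T)=\chi(D_i^T)$. If $i\notin T$, then $D_i^T\le\varepsilon^2x_i^T$, so
$$x_i^T\chi(D_i^T/x_i^T)\ge\big(\chi'(0)-\tfrac\varepsilon2\big)D_i^T\ge\chi(D_i^T)-\tfrac\varepsilon2D_i^T.$$
It follows that (3.4) is at least
$$\sum_T\lambda_T\Big[\sum_i\chi(D_i^T)-\chi\Big(\sum_iD_i^T\Big)\Big]-\frac\varepsilon2\sum_{i,j}y_{ij}b_{ij}\ \ge\ -\frac{\varepsilon\mu}2,$$
where the last step uses subadditivity. Thus $\Phi(t)\ge\Phi(0)-t\varepsilon\mu/2$. Together with (3.3), this proves the lemma. □

A *rule* for the dimension specifies what fraction of each offer is accepted. Formally, it consists of functions $Z_{ij}(\nu)\in[0,1]$, defined when $\nu_i\ge1$ and non-increasing in every coordinate of $\nu$, such that for all $\nu$,
$$\sum_i\nu_iu_{ij}Z_{ij}(\nu)\le1\ \ \text{for all } j,\qquad\sum_{i,j}s_j\nu_iu_{ij}Z_{ij}(\nu)\le1.\tag{3.5}$$
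Terms with $\nu_i=0$ are omitted, here and below. Rules are used only in the analysis.

**Lemma 3.3.** *For each pair $(i,j)$, let $\varphi_{ij}:[0,1]\to\mathbb R$ be concave, non-decreasing and $w_j$-Lipschitz, with $\varphi_{ij}(0)=0$. There is a rule such that*
$$\sum_{i,j}y_{ij}E\big[\varphi_{ij}(Z_{ij}(X+\mathbf 1_i))\big]\ge\sum_{i,j}y_{ij}\big(E[\varphi_{ij}(\xi)]-2\varepsilon w_j\big).$$

*Proof.* Let $\hat\varphi_{ij}$ interpolate $\varphi_{ij}$ linearly between consecutive multiples of $\varepsilon$. Then $\varphi_{ij}-\varepsilon w_j\le\hat\varphi_{ij}\le\varphi_{ij}$. Let $c_{ijh}$ be the slope of $\hat\varphi_{ij}$ on the $h$-th interval. These slopes are nonnegative and non-increasing in $h$.

Sort the triples $(i,j,h)$ by non-increasing $c_{ijh}/s_j$, breaking ties in a fixed way. Given $\nu$, scan the triples in this order. Triple $(i,j,h)$ offers $\varepsilon\nu_iu_{ij}$ units of element $j$. Accept as much as possible, subject to holding at most one unit of each element and total size at most $1$. Let $\zeta_{ijh}$ be the accepted fraction of the offer, and set $Z_{ij}=\varepsilon\sum_h\zeta_{ijh}$. Then (3.5) holds.

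Describe a prefix of the order by the vector $a$ in which $a_{ij}$ is $\varepsilon$ times the number of triples $(i,j,\cdot)$ in the prefix. The total size accepted from the prefix is exactly $\rho_a(\nu)$. If $(i,j,h)$ is the next triple and $\nu_i\ge1$, then
$$\zeta_{ijh}=\min\Big\{1,\ \frac{(1-\sum_{l}\nu_{l}u_{lj}a_{lj})^+}{\varepsilon\nu_iu_{ij}},\ \frac{1-\rho_a(\nu)}{s_j\,\varepsilon\nu_iu_{ij}}\Big\}.$$
This is non-increasing in $\nu$, so the functions $Z_{ij}$ form a rule.

For $p\ge0$, let $a(p)$ describe the prefix of triples with $c_{ijh}/s_j>p$. Since the slopes of $\hat\varphi_{ij}$ are non-increasing,
$$\hat\varphi_{ij}(Z_{ij})\ge\varepsilon\sum_hc_{ijh}\zeta_{ijh},\qquad\hat\varphi_{ij}(v)=s_j\int_0^\infty\min\{a_{ij}(p),v\}\,dp\quad\text{for }0\le v\le1.$$
The first relation gives
$$\sum_{i,j}\nu_iu_{ij}\varphi_{ij}(Z_{ij}(\nu))\ge\sum_{i,j,h}\frac{c_{ijh}}{s_j}\cdot s_j\,\varepsilon\nu_iu_{ij}\zeta_{ijh}=\int_0^\infty\rho_{a(p)}(\nu)\,dp.$$

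Set $\nu=X$ and take expectations. Apply (3.2) on the left. On the right, apply Lemma 3.2 and then the second relation. After dividing by $t$, we get
$$\sum_{i,j}y_{ij}E\big[\varphi_{ij}(Z_{ij}(X+\mathbf 1_i))\big]\ge\sum_{i,j}y_{ij}\big(E[\hat\varphi_{ij}(\xi)]-\varepsilon\hat\varphi_{ij}(1)\big).$$
Since $\hat\varphi_{ij}\ge\varphi_{ij}-\varepsilon w_j$ and $\hat\varphi_{ij}(1)\le w_j$, the lemma follows. □

### 3.3 Combining the Dimensions

Monotone schemes for separate constraints were combined through a correlation inequality in [7]. For independently sampled edges, [5] gives each edge the smaller of its shares at its two endpoints. We use both ideas, and choose the rule of each dimension according to the other dimensions.

We need Harris's inequality [12]: for non-increasing events determined by independent real random variables, the probability of the intersection is at least the product of the probabilities.

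**Lemma 3.4.** *After Step 3 of the algorithm,*
$$E[g(K)]\ge(\gamma_\Delta(t)-2t\Delta\varepsilon)\sum_{i,j}w_jy_{ij}.$$

*Proof.* The function $g$ is non-decreasing, and $\Pr(X_i\ge1)\le\min\{1,tx_i\}$. We may therefore assume that $K=\{i:X_i\ge1\}$.

Let $I_j$ be the set of dimensions in which $j$ has positive size, so $1\le|I_j|\le\Delta$. For each pair $(i,j)$ and each $r\in I_j$, we maintain a non-increasing function $G^r_{ij}:[0,1]\to[0,1]$. Consider the potential
$$\Psi=\sum_{i,j}w_jy_{ij}\int_0^1\prod_{r\in I_j}G^r_{ij}(v)\,dv.$$
Initially $G^r_{ij}(v)=\Pr(\xi>v)$. Since $\int_0^1\Pr(\xi>v)^\Delta\,dv=\gamma_\Delta(t)/t$, at the start we have $t\Psi\ge\gamma_\Delta(t)\sum_{i,j}w_jy_{ij}$.

Process each dimension once. For dimension $r$, apply Lemma 3.3 to the functions
$$\varphi_{ij}(z)=w_j\int_0^z\prod_{r'\in I_j\setminus\{r\}}G^{r'}_{ij}(v)\,dv,$$
for the pairs with $r\in I_j$. They satisfy its hypotheses because the integrands are non-increasing and lie in $[0,1]$. Let $Z^r$ be the resulting rule, and replace $G^r_{ij}(v)$ by $\Pr(Z^r_{ij}(X+\mathbf 1_i)>v)$.

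The term of such a pair in $\Psi$ changes from $y_{ij}E[\varphi_{ij}(\xi)]$ to $y_{ij}E[\varphi_{ij}(Z^r_{ij}(X+\mathbf 1_i))]$. Thus $\Psi$ decreases by at most $2\varepsilon\sum_{(i,j):\,r\in I_j}w_jy_{ij}$. The total decrease over all dimensions is at most $2\Delta\varepsilon\sum_{i,j}w_jy_{ij}$.

Now define
$$z_j=\sum_iX_iu_{ij}\min_{r\in I_j}Z^r_{ij}(X).$$
By (3.5), $z$ is a packing for $K$. By (3.2), its expected weight is
$$t\sum_{i,j}w_jy_{ij}\int_0^1\Pr\big(Z^r_{ij}(X+\mathbf 1_i)>v\ \text{ for all } r\in I_j\big)\,dv.$$
The events for the different $r$ are non-increasing in $X$. By Harris's inequality, the expected weight is at least $t$ times the final value of $\Psi$. □

*Proof of Theorem 3.1.* The running time is polynomial by Lemma 3.1. If $k\le\varepsilon^{-2}$, the algorithm attains $\mathcal O\ge\gamma_\Delta(t)\mathcal O$. Assume that $k>\varepsilon^{-2}$.

We bound the loss in Step 4. A uniform subset of $K$ of size $c$ has expected value at least $(c/|K|)g(K)$. To see this, assign each packed element to one set of $K$ containing it, and keep the element if that set survives. Taking $c=k$ shows that $g(K)\le|K|\mathcal O/k$ whenever $|K|\ge k$. Taking $c=\lfloor tk\rfloor$ then shows that the expected loss is at most
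$$\frac{\mathcal O}k\,E\big[(|K|-\lfloor tk\rfloor)^+\big]\le\frac{1+\sqrt{tk}}k\,\mathcal O\le2t\varepsilon\mathcal O.$$
Here we used that the mean and variance of $|K|$ are at most $tk$. By Lemmas 3.1 and 3.4, the returned packing $z$ has expected weight at least $(\gamma_\Delta(t)-2t(\Delta+1)\varepsilon)\mathcal O$.

In a bipartite instance the constraint matrix is totally unimodular, so Step 5 can return an integral packing.

If the elements are $\varepsilon^3$-small, we round with alterations, as in [3]. Sample each $j$ independently with probability $(1-\varepsilon)z_j$. Then delete every element that has positive size in an overloaded dimension.

Condition on $j$ being sampled, and fix $r\in I_j$. The load of the other elements in dimension $r$ has mean at most $1-\varepsilon$ and variance at most $\varepsilon^3$. An overload requires it to exceed its mean by at least $\varepsilon-\varepsilon^3\ge\varepsilon/2$. By Chebyshev's inequality, this has probability at most $4\varepsilon$. The rounding therefore keeps, in expectation, at least a $(1-\varepsilon)(1-4\Delta\varepsilon)$ fraction of the weight.

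A sufficiently small $\varepsilon$ gives the theorem, with $\delta=\varepsilon^3$. □

## 4 Bipartite Matching with Few Colors

Given an edge-colored bipartite graph and an integer $k$, let $\mathcal O$ be the size of a largest matching that uses at most $k$ colors. We write $I_0$ and $I_1$ for the modified Bessel functions of the first kind.

**Theorem 4.1.** *Assume $NP\ne RP$, and fix a rational $t\ge1$. Among randomized polynomial-time algorithms that return a matching with at most $tk$ colors, the supremum of the attainable expected ratios to $\mathcal O$ is*
$$\gamma_2(t)=1-e^{-2t}\big(I_0(2t)+I_1(2t)\big).$$
*This remains true for simple graphs in which some $k$ colors are promised to support a perfect matching. We have $\gamma_2(1)\approx0.4762$, and $1-\gamma_2(t)=(1+o(1))/\sqrt{\pi t}$ as $t\to\infty$.*

*Proof.* For multigraphs, apply Theorems 2.1 and 3.1 with $\Delta=2$ and $b=1$, taking the sets as colors.

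To make the hard graph simple, let $c$ be its largest edge multiplicity. Replace each vertex $v$ by the vertices $(v,l)$, for $l\in\mathbb Z_c$. Replace the $h$-th edge between a left vertex $u$ and a right vertex $v$ by the $c$ edges joining $(u,l)$ to $(v,l+h)$, all of the same color. Perfect matchings and vertex covers lift with their sizes multiplied by $c$. By König's theorem, the gap is preserved.

For the formula, let $\ell(p)$ be as in Lemma 2.1 and let $\bar P=(P_1,P_2)$. Since $\Pr(\bar P=p+\mathbf 1_r)=\Pr(\bar P=p)\cdot t/(p_r+1)$, we have
$$\gamma_2(t)=\sum_p\Pr\big(\bar P=p+\mathbf 1_{\ell(p)}\big)=\Pr(P_1>P_2)+\Pr(P_2\ge P_1+2).$$
Hence
$$1-\gamma_2(t)=\Pr\big(P_2-P_1\in\{0,1\}\big)=e^{-2t}\big(I_0(2t)+I_1(2t)\big).$$
The asymptotic statement follows because $I_0(v)$ and $I_1(v)$ are both $(1+o(1))e^v/\sqrt{2\pi v}$ as $v\to\infty$. □

Thus the ratio $1-\beta$ is attainable with $tk$ colors if $\gamma_2(t)>1-\beta$, and is NP-hard to attain if $\gamma_2(t)<1-\beta$. As $\beta\to0$, the transition occurs at $t=(1+o(1))/(\pi\beta^2)$.

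## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.

[2] E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89, 1998.

[3] N. Bansal, N. Korula, V. Nagarajan, and A. Srinivasan. Solving packing integer programs via randomized rounding with alterations. *Theory of Computing*, 8, 2012.

[4] S. Barman, O. Fawzi, and P. Fermé. Tight approximation guarantees for concave coverage problems. In *STACS*, 2021. arXiv:2010.00970.

[5] S. Bruggmann and R. Zenklusen. An optimal monotone contention resolution scheme for bipartite matchings via a polyhedral viewpoint. *Mathematical Programming*, 191, 2022. arXiv:1905.08658.

[6] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. In *IPCO*, 2007.

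[7] C. Chekuri, J. Vondrák, and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Computing*, 43(6), 2014.

[8] S. Dudycz, P. Manurangsi, J. Marcinkowski, and K. Sornat. Tight approximation for proportional approval voting. In *IJCAI*, 2020.

[9] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45(4), 1998.

[10] U. Feige and J. Kilian. Two-prover protocols: Low error at affordable rates. *SIAM J. Computing*, 30(1), 2000.

[11] G. Guruganesh and E. Lee. Understanding the correlation gap for matchings. In *FSTTCS*, 2017.

[12] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philosophical Society*, 56, 1960.

[13] A. Kulik, H. Shachnai, and T. Tamir. Maximizing submodular set functions subject to multiple linear constraints. In *SODA*, 2009.

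[14] J. Monnot. The labeled perfect matching in bipartite graphs. *Information Processing Letters*, 96, 2005.

[15] P. Nuti and J. Vondrák. Towards an optimal contention resolution scheme for matchings. In *IPCO*, 2023.

[16] R. Raz. A parallel repetition theorem. *SIAM J. Computing*, 27(3), 1998.
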